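# Replacing n linear inequalities in the plane by O(log n) second-order cone inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the iteration bounds of interior point and analytic center cutting plane methods, a second-order cone inequality counts the same whatever its dimension. We ask how far the number of inequalities of a model can be reduced by using cones of large dimension, and answer the question in the plane up to a factor log log n. We prove that every convex polygon with n edges is exactly the projection of a set defined by O(log n) second-order cone inequalities of total dimension O(n). No assumption is made on the coordinates of the polygon. We also prove that some polygons with n edges need Ω(log n / log log n) such inequalities, whatever their dimensions and however many auxiliary variables are used.

**Keywords:** second-order cone, extended formulation, polygon, multiple cuts, slack matrix

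## 1 Introduction

A cutting plane method describes a convex set by a growing list of inequalities, and its analysis charges for each of them. Oskoorouchi and Goffin [13] study the analytic center cutting plane method with second-order cone cuts. They observe that the primal-dual potential at the analytic center equals the number k of cones, and their bound on the work of recentering does not involve the dimension of the new cone. Oskoorouchi and Mitchell [14] recover the center after k simultaneous second-order cone cuts in O(k log(k+1)) Newton steps, which matches the bound of Goffin and Vial [8] for k linear cuts. Likewise, the standard iteration bound for second-order cone programming is proportional to $\sqrt k$, independently of the dimensions [1].

Second-order cone cuts were proposed in [13] as a cheaper substitute for semidefinite cuts. Since their dimension is free in these bounds, one may also try them as a substitute for *linear* cuts. Can many linear inequalities be replaced, exactly, by a few large second-order cone inequalities? We allow auxiliary variables and consider the first nontrivial case, a convex polygon with n edges.

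For linear descriptions this question has been studied in depth. Ben-Tal and Nemirovski [3] and Fiorini, Rothvoß and Tiwary [7] show that a regular n-gon is a projection of a polytope with O(log n) facets. A generic n-gon, however, needs at least $\sqrt{2n}$ facets [7]. Shitov [16] proves that $O(n^{2/3})$ facets always suffice, and Kwan, Sauermann and Zhao [11] obtain $O(\sqrt n)$ for polygons inscribed in a circle. Semidefinite descriptions of some n-gons need matrices of order roughly $n^{1/4}$ or more, by results of Briët, Dadush and Pokutta [4] and Gouveia, Robinson and Thomas [10]. Hence polynomially many second-order cones are needed if their dimensions are bounded. These lower bounds come from counting arguments, which give nothing when the dimensions are free.

Whether a description by second-order cones exists at all has also been studied. Fawzi [6] shows that the 3×3 semidefinite cone has none, and Scheiderer [15] shows that every closed convex semialgebraic set in the plane has one. Aubrun, La Piana and Müller-Hermes [2] study the factorization of positive maps through these cones. To our knowledge, the best published bound on the *number* of cones for an arbitrary n-gon is Shitov's $O(n^{2/3})$.

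We lower this number to O(log n), with total dimension O(n) (Theorem 12). Thus every polygon attains, with second-order cones, the count that regular polygons attain with linear inequalities. We also show that some n-gons need Ω(log n / log log n) cones (Theorem 17). A factor log log n remains between the two bounds. In the language of [13], n central linear cuts whose normals span a three-dimensional space, and which leave a set with nonempty interior, are equivalent to O(log n) central second-order cone cuts in a larger space.

These results concern formulations. The constant in the upper bound is large, and we make no claim about running times. Barriers with bounded parameter exist for every polygon [12]; the point here is that the description is a standard second-order cone program.

The construction uses a nested sequence of O(log n) partitions of the boundary. To each partition we attach a matrix of rank three. It lies below the slack matrix on pairs from different cells, and above it on pairs from one cell of the next finer partition. The slack matrix is then the sum of the differences of consecutive matrices, each suitably reduced inside the cells. A large cone carries out such a reduction in all cells at once.

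Section 2 translates the problem into matrix factorization and proves two general lemmas. Section 3 constructs the partitions. The upper bound is proved in Section 4 and the lower bound in Section 5.

## 2 Second-order cone descriptions: definitions and properties

We write $(x;y)$ for the column vector obtained by stacking x and y, and $e_i$ for the ith coordinate vector. The second-order cone of dimension p is

$$\mathcal S_p=\{(\xi_0;\bar\xi)\in\mathbb R^p:\ \xi_0\ge\|\bar\xi\|\}.$$

It is self-dual, and $\mathcal S_1=\mathbb R_+$. All constants implied by O and Ω are absolute.

**Definition 1** *A description of $\mathcal F\subset\mathbb R^m$ with k cones is a representation*

$$\mathcal F=\{y:\ \text{there is } z \text{ with } c_i-A_i^Ty-B_i^Tz\in\mathcal S_{p_i},\ i=1,\dots,k\}.$$

*Its total dimension is $p_1+\dots+p_k$.*

We regard a matrix as a function of a row index s and a column index t, both from finite sets. A matrix B is a *block* of dimension p if $B(s,t)=u(s)^Tv(t)$ with all $u(s),v(t)\in\mathcal S_p$. Blocks are entrywise nonnegative. Deleting or repeating rows and columns, or adding zero ones, turns a block into a block.

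A *product* is a matrix $f(s)g(t)$ with $f,g\ge0$, that is, a block of dimension one. The nonnegative rank $\operatorname{rank}_+U$ is the least number of products with sum U.

The following lemma is a form of the factorization theorem of Yannakakis [17] and Gouveia, Parrilo and Thomas [9].

**Lemma 2** *Let $\mathcal F\subset\mathbb R^m$ be a full-dimensional polytope, let $y_s$ be finitely many points of $\mathcal F$, and let $\ell_t$ be finitely many affine functions that are nonnegative on $\mathcal F$. Put $S(s,t)=\ell_t(y_s)$.*

1. *Suppose that the $y_s$ include the vertices and that the inequalities $\ell_t\ge0$ define $\mathcal F$. If S is a sum of k blocks, then $\mathcal F$ has a description with k cones of the same dimensions.*
2. *If $\mathcal F$ has a description with k cones, then S is a sum of k+1 blocks.*

**Proof.** Let $S(s,t)=\sum_iu_i(s)^Tv_i(t)$, and consider the set of y for which there are $w_i\in\mathcal S_{p_i}$ with

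$$\ell_t(y)=\sum_iw_i^Tv_i(t)\quad\text{for all }t. \tag{1}$$

This set is convex, contains the vertices, and satisfies every inequality $\ell_t\ge0$. It therefore equals $\mathcal F$. The solutions $(y,w)$ of the equations (1) form an affine space that projects onto $\mathbb R^m$. Thus w can be written as an affine function of y and of free variables z. This proves Part 1.

For Part 2, let $w_i(y,z)$ be the slack vectors, and let $\mathcal A$ be the affine hull of the feasible pairs $(y,z)$. Fix a feasible pair in the relative interior, and let $K_i$ be the smallest face of $\mathcal S_{p_i}$ containing its ith slack. Then $K_i$ contains the ith slack of every feasible pair. It is the whole cone, a ray, or $\{0\}$, so it is self-dual in its span.

The system $w_i\in K_i$ is strictly feasible on $\mathcal A$, relative to these spans. Conic duality gives $v_i(t)\in K_i$ and $\gamma_t\ge0$ such that

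$$\ell_t(y)=\gamma_t+\sum_iw_i(y,z)^Tv_i(t)\quad\text{on }\mathcal A .$$

Evaluating at feasible pairs $(y_s,z_s)$ gives k blocks and one product. ■

**Definition 3** *A matrix E is a ρ-part of the product $f(s)g(t)$ if*

$$E(s,t)=\sum_{\alpha,\beta=1}^{\rho}\theta_{\alpha\beta}\,f_\alpha(s)g_\beta(t),$$

*where $f=\sum_\alpha f_\alpha$, $g=\sum_\beta g_\beta$, all $f_\alpha,g_\beta\ge0$, and $0\le\theta_{\alpha\beta}\le1$.*

The zero matrix is a ρ-part of every product, and the property is preserved on submatrices. The next lemma is the only step of the construction that needs cones of large dimension. The number of blocks in it does not depend on N.

**Lemma 4** *Let $I_1,\dots,I_N$ be disjoint sets of rows and $I'_1,\dots,I'_N$ disjoint sets of columns. Suppose that E is a ρ-part of the product $f(s)g(t)$ on each rectangle $I_i\times I'_i$, and equals this product at all other entries. Then E is a sum of $\rho^2$ blocks of dimension N+1.*

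**Proof.** Use the given splitting of f on each $I_i$, and put $f_1=f$ and $f_\alpha=0$ for $\alpha>1$ on the remaining rows. Split g in the same way. Let $\theta^i_{\alpha\beta}$ be the coefficients on the ith rectangle. For each pair $(\alpha,\beta)$ set

$$u(s)=f_\alpha(s)\,\bigl(1;\,-(1-\theta^i_{\alpha\beta})e_i\bigr)\ \ \text{for } s\in I_i,\qquad v(t)=g_\beta(t)\,(1;e_i)\ \ \text{for } t\in I'_i .$$

On the remaining rows and columns set $u(s)=f_\alpha(s)(1;0)$ and $v(t)=g_\beta(t)(1;0)$.

All these vectors lie in $\mathcal S_{N+1}$. The inner product $u(s)^Tv(t)$ is $\theta^i_{\alpha\beta}f_\alpha(s)g_\beta(t)$ on $I_i\times I'_i$, and $f_\alpha(s)g_\beta(t)$ elsewhere. Summing over α and β gives E. ■

We shall obtain ρ-parts from the following decomposition.

**Lemma 5** *Let $T_1,\dots,T_q$ be products with $T_1+\dots+T_q=U+V$, where*

$$q+\operatorname{rank}_+U+\operatorname{rank}_+V\le r.$$

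*Then $U=E_1+\dots+E_q$, where $E_l$ is a $2^r$-part of $T_l$.*

**Proof.** List the $T_l$, followed by products summing to U and products summing to V, as $f_l(s)g_l(t)$ for $l=1,\dots,r$. Pad the list with zero products if necessary. Let $\Lambda_U$ and $\Lambda_V$ be the index sets belonging to U and V.

Let $\mathcal L\subset\mathbb R^r$ be spanned by the vectors $\mathbf f(s)=(f_1(s),\dots,f_r(s))$, and let $\mathcal L'$ be spanned by the corresponding vectors $\mathbf g(t)$. By bilinearity,

$$\sum_{l\le q}a_lb_l=\sum_{l\in\Lambda_U}a_lb_l+\sum_{l\in\Lambda_V}a_lb_l\qquad\text{for all }a\in\mathcal L,\ b\in\mathcal L'. \tag{2}$$

An extreme ray of $\mathcal L\cap\mathbb R^r_+$ is determined by its support, so this cone is generated by at most $2^r$ vectors $a^\alpha$. Likewise, $\mathcal L'\cap\mathbb R^r_+$ is generated by at most $2^r$ vectors $b^\beta$. Write

$$\mathbf f(s)=\sum_\alpha\mu_\alpha(s)a^\alpha,\qquad \mathbf g(t)=\sum_\beta\nu_\beta(t)b^\beta,\qquad \mu_\alpha,\nu_\beta\ge0 .$$

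For $a=a^\alpha$ and $b=b^\beta$, all terms of (2) are nonnegative. Hence there is $\theta_{\alpha\beta}\in[0,1]$ with

$$\sum_{l\in\Lambda_U}a^\alpha_lb^\beta_l=\theta_{\alpha\beta}\sum_{l\le q}a_l^\alpha b_l^\beta .$$

The matrices

$$E_l(s,t)=\sum_{\alpha,\beta}\theta_{\alpha\beta}\,\bigl(a_l^\alpha\mu_\alpha(s)\bigr)\bigl(b_l^\beta\nu_\beta(t)\bigr),\qquad l=1,\dots,q,$$

have the required properties. ■

## 3 Convex chains

### 3.1 The slack matrix

Let h be a convex function of one variable. A *chain* of length n is a sequence of pairs $(x_s,p_s)$, $s=1,\dots,n$, such that $p_s$ is a subgradient of h at $x_s$, and both $x_s$ and $p_s$ are nondecreasing in s. Its slack matrix is

$$D(s,t)=h(x_s)-h(x_t)-p_t(x_s-x_t)\ \ge 0 .$$

Direct substitution gives two identities. The first is the three-point identity for Bregman distances [5]: if the index c lies weakly between s and t, then

$$D(s,t)=D(s,c)+D(c,t)+|x_s-x_c|\,|p_c-p_t|. \tag{3}$$

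The second is

$$D(s,t)+D(t,s)=|x_s-x_t|\,|p_s-p_t|. \tag{4}$$

By (3), the value $D(s,t)$ does not decrease when either index moves away from the other. We refer to this as *monotonicity*.

The *mirror image* of a chain is obtained by reversing its order, changing the signs of all $x_s$ and $p_s$, and replacing $h(x)$ by $h(-x)$. This leaves every value of D unchanged.

### 3.2 A subdivision procedure

Intervals in this section are intervals of indices.

**Definition 6** *Let $[u,v]\subset[a,b]$, and put $\xi=x_v-x_u$ and $\pi=p_v-p_u$. The interval $[u,v]$ is forward tame in $[a,b]$ if at least one of the following holds:*

- (T1) $\ \xi\pi\le D(v,b)$;
- (T2) $\ \xi\pi\le D(a,u)$;
- (T3) $\ \xi\le x_b-x_v$ *and* $\pi\le p_u-p_a$.

*It is tame in $[a,b]$ if it is forward tame both in the chain and in its mirror image.*

A single index is always tame. The next lemma holds however irregular the increments of x and p are. It is the reason our bound does not depend on the coordinates.

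**Lemma 7** *Let $a\le u_1\le v_1\le u_2\le v_2\le\dots\le u_7\le v_7\le b$. Then at least one of the intervals $[u_i,v_i]$ is forward tame in $[a,b]$.*

**Proof.** Suppose that none is, and let $\xi_i,\pi_i$ be the increments of x and p on the ith interval. Applying (3) with $c=v_j$ gives

$$D(v_i,b)\ge\xi_j\pi_l\quad(i<j<l),\qquad D(a,u_i)\ge\xi_j\pi_l\quad(j<l<i).$$

Since (T1) and (T2) fail, we have

$$\xi_i\pi_i>\xi_j\pi_l\qquad\text{whenever } i<j<l\ \text{ or }\ j<l<i. \tag{5}$$

Since (T3) fails, for each i either $\xi_i$ exceeds every later $\xi_j$, or $\pi_i$ exceeds every earlier $\pi_j$. Four of the seven indices satisfy the same alternative. Renumber them 1, 2, 3, 4 in order.

In the first case $\xi_1>\xi_2>\xi_3>\xi_4$, and (5) gives

$$\xi_2\pi_2>\xi_3\pi_4\ge\xi_4\pi_4>\xi_1\pi_2\ge\xi_2\pi_2 .$$

In the second case $\pi_1<\pi_2<\pi_3<\pi_4$, and (5) gives

$$\xi_1\pi_1>\xi_3\pi_4\ge\xi_3\pi_3>\xi_1\pi_2\ge\xi_1\pi_1 .$$

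Both are impossible. ■

**Lemma 8** *Every interval W can be partitioned into at most 14 intervals, each of which is tame in W and has at most $\lceil|W|/2\rceil$ elements.*

**Proof.** Split W into two halves, and partition each half greedily: start at the first unused index, and extend the current piece within the half as long as it stays tame in W.

Every piece, except possibly the last of each half, ceases to be tame when the next index is appended. These extended pieces overlap at most in their endpoints. By Lemma 7, applied to the chain and to its mirror image, there are at most 12 of them. ■

We now define nested partitions of $[1,n]$. The only *cell* of level 0 is $[1,n]$. The cells of level j+1 are obtained by applying Lemma 8 to each cell of level j; the resulting pieces are the *children* of that cell. From level

$$H=\lceil\log_2n\rceil$$

onward, all cells are single indices.

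Let $N_j$ be the number of cells of level j with more than one element. Each such cell has at least two children, so

$$\sum_jN_j\le n-1. \tag{6}$$

A *tile of order j* is a rectangle $I\times I'$, where I and I′ are distinct children of one cell of level j. The tiles partition the set of pairs $(s,t)$ with $s\ne t$.

## 4 The second-order cone description

For an index s whose cell of level j is $[a,b]$, define

$$F_j(s)=\min\{D(s,a),D(s,b)\},\qquad G_j(s)=\min\{D(a,s),D(b,s)\},$$

$$X_j(s)=\min\{x_s-x_a,\ x_b-x_s\},\qquad P_j(s)=\min\{p_s-p_a,\ p_b-p_s\}.$$

These functions are unchanged by passing to the mirror image. They are nonnegative, do not increase with j, and vanish at an index that forms a cell by itself. Put

$$M_j(s,t)=F_j(s)+G_j(t)+X_j(s)P_j(t).$$

Then $M_H=0$, and

$$M_j-M_{j+1}=T_{j,1}+T_{j,2}+T_{j,3}+T_{j,4}, \tag{7}$$

where the $T_{j,l}$ are the four products

$$(F_j-F_{j+1})(s),\quad (G_j-G_{j+1})(t),\quad (X_j-X_{j+1})(s)\,P_j(t),\quad X_{j+1}(s)\,(P_j-P_{j+1})(t).$$

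The next two lemmas show that, on a tile of order j, the matrix D lies between $M_{j+1}$ and $M_{j-1}$, and that both differences have bounded nonnegative rank.

**Lemma 9** *On a tile of order $j\ge0$, we have $\operatorname{rank}_+(D-M_{j+1})\le4$.*

**Proof.** Let the tile be $I\times I'$, and let c be the endpoint of I nearest to I′. Drop the subscript j+1. By (3),

$$\begin{aligned}
D(s,t)-M(s,t)={}&\bigl[D(s,c)-F(s)\bigr]+\bigl[D(c,t)-G(t)\bigr]\\
&+\bigl[\,|x_s-x_c|-X(s)\bigr]\,|p_c-p_t|+X(s)\bigl[\,|p_c-p_t|-P(t)\bigr].
\end{aligned}$$

The index c is an endpoint of the cell of s and lies outside the cell of t. By monotonicity, all four brackets are nonnegative. ■

**Lemma 10** *On a tile of order $j\ge1$, we have $\operatorname{rank}_+(M_{j-1}-D)\le10$.*

**Proof.** Let I and I′ be children of the cell $[u,v]$ of level j, and let $[a,b]$ be the parent of $[u,v]$. Drop the subscript j−1. Passing to the mirror image if necessary, we may assume that I′ precedes I. We can then fix an index c such that

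$$a\le u\le t\le c\le s\le v\le b\qquad\text{for all }(s,t)\in I\times I'.$$

On the tile, the matrix $x_s-x_t=(x_s-x_c)+(x_c-x_t)$ has nonnegative rank at most 2, and so does $p_s-p_t$. The interval $[u,v]$ is forward tame in $[a,b]$. Let ξ and π be as in Definition 6.

*Suppose that (T1) holds.* By (4) and monotonicity,

$$D(s,u)\le\xi\pi\le D(v,b)\le D(s,b),\qquad D(s,u)\le D(s,a).$$

Thus $F(s)\ge D(s,u)$. Applying (3) to $D(s,u)$ with middle index t gives

$$M(s,t)-D(s,t)=\bigl[F(s)-D(s,u)\bigr]+G(t)+X(s)P(t)+D(t,u)+(x_s-x_t)(p_t-p_u).$$

The right side is a sum of 6 products.

*Suppose that (T2) holds.* Now

$$D(v,t)\le\xi\pi\le D(a,u)\le D(a,t),\qquad D(v,t)\le D(b,t).$$

Thus $G(t)\ge D(v,t)$. Applying (3) to $D(v,t)$ with middle index s gives

$$M(s,t)-D(s,t)=F(s)+\bigl[G(t)-D(v,t)\bigr]+X(s)P(t)+D(v,s)+(x_v-x_s)(p_s-p_t).$$

This is again a sum of 6 products.

*Suppose that (T3) holds.* We have $x_s-x_u\le\xi\le x_b-x_s$ and $p_v-p_t\le\pi\le p_t-p_a$. Hence $X(s)\ge x_s-x_u$ and $P(t)\ge p_v-p_t$. It follows that

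$$\begin{aligned}
M(s,t)-(x_s-x_u)(p_v-p_t)={}&F(s)+G(t)+\bigl[X(s)-(x_s-x_u)\bigr]P(t)\\
&+(x_s-x_u)\bigl[P(t)-(p_v-p_t)\bigr]
\end{aligned}$$

is a sum of 4 products. By (4),

$$(x_s-x_u)(p_v-p_t)-D(s,t)=D(t,s)+(x_t-x_u)(p_v-p_t)+(x_s-x_t)(p_v-p_s).$$

The first term on the right is a sum of 3 products, by (3). The second is a product, and the third is a sum of 2 products. The total is 10. ■

We can now decompose the slack matrix.

**Theorem 11** *The slack matrix of a chain of length $n\ge2$ is a sum of $O(\log n)$ blocks of total dimension $O(n)$.*

**Proof.** Consider a tile of order $j\ge1$. By (7), the eight products $T_{j-1,l}$ and $T_{j,l}$ sum to

$$(D-M_{j+1})+(M_{j-1}-D).$$

By Lemmas 9 and 10, we may apply Lemma 5 on the tile with $r=8+4+10$. Put $\rho=2^{22}$. We obtain a ρ-part of each of these eight products, and the eight parts sum to $D-M_{j+1}$. Fix such a choice on every tile of order at least 1.

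For $0\le i<H$ and $1\le l\le4$, define a matrix $E_{i,l}$ as follows.

- On tiles of order $j<i$, it equals $T_{i,l}$.
- On tiles of order $j\in\{i,i+1\}$ with $j\ge1$, it equals the chosen part of $T_{i,l}$.
- On all other tiles and on the diagonal, it is zero.

Since $\sum_{i>j}\sum_lT_{i,l}=M_{j+1}$, the sum of all the $E_{i,l}$ equals D on every tile of order at least 1. It also equals D on the diagonal, where both vanish. On tiles of order 0 it equals $M_1$. There are at most 14·13 such tiles, so Lemma 9 shows that $D-\sum_{i,l}E_{i,l}$ is a sum of O(1) products.

It remains to decompose each $E_{i,l}$. This matrix equals $T_{i,l}$ whenever s and t lie in different cells of level i. The same holds if $s=t$ forms a cell of level i by itself, because both matrices vanish there.

Each cell of level i has at most 196 grandchildren. Number them in order, and label each index by the number of the grandchild containing it. Fix a row label and a column label, and consider the corresponding submatrix of $E_{i,l}$.

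Each of the $N_i$ cells with more than one element contributes one rectangle to this submatrix, possibly empty. These rectangles have disjoint rows and disjoint columns. If the two labels are equal, then $E_{i,l}$ is zero on each rectangle. If they differ, each rectangle is contained in a tile of order i or i+1. In both cases $E_{i,l}$ is a ρ-part of $T_{i,l}$ on every rectangle, and equals $T_{i,l}$ on the rest of the submatrix.

By Lemma 4, applied for each pair of labels, $E_{i,l}$ is a sum of $196^2\rho^2$ blocks of dimension $N_i+1$. Altogether there are O(H) blocks. By (6), their total dimension is $O(H+n)=O(n)$. ■

**Theorem 12** *Every convex polygon with n edges has a description with $O(\log n)$ second-order cones of total dimension $O(n)$.*

**Proof.** After a linear change of variables, no edge is vertical. The lower boundary is then the graph of a convex piecewise linear function h. Subdivide its domain at the first coordinates of all n vertices. List the two endpoints of each resulting segment, each paired with the slope of h on that segment. This gives a chain of length at most 2n.

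Let $y=(y_1,y_2)$ be a vertex, and choose s with $x_s=y_1$. Given a lower edge, choose an index t coming from a segment of that edge. The vertical slack of y with respect to the edge is

$$y_2-h(x_t)-p_t(y_1-x_t)=\bigl[y_2-h(y_1)\bigr]+D(s,t).$$

The bracket is nonnegative and depends only on the vertex. By Theorem 11, the columns of the polygon's slack matrix that belong to lower edges form a sum of O(log n) blocks of total dimension O(n). The upper edges are handled in the same way after a reflection. Part 1 of Lemma 2 completes the proof. ■

The total dimension cannot in general be made polylogarithmic. A description of total dimension d gives a semidefinite description of order d by means of arrow matrices [1], and some n-gons require $d=\Omega((n/\log n)^{1/4})$ [4].

**Corollary 13**

1. *Let $B\in\mathbb R^{m\times n}$ have rank 3, and suppose that the central linear cuts $B^T(\bar y-y)\ge0$ define a set with nonempty interior. Then this set is the projection of a system of $O(\log n)$ inequalities of the form $A_i^T(\bar y-y)-C_i^Tz\in\mathcal S_{p_i}$.*
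2. *Let $\mathcal K$ be a nonempty compact convex subset of the unit disc, and let $0<\varepsilon\le1/2$. Then some set containing $\mathcal K$, and within Hausdorff distance ε of it, has a description with $O(\log(1/\varepsilon))$ cones.*

**Proof.** In Part 1, the cuts say that a linear image of $\bar y-y$ lies in the cone over a polygon with at most n edges. Take the $\ell_t$ in (1) to be the linear forms defining this cone, and use the factorization from Theorem 12. The system (1) is then homogeneous. It defines a convex cone that contains the extreme rays and satisfies all inequalities $\ell_t\ge0$, so it defines the given cone. Eliminating the equations gives the stated form.

In Part 2, intersect $O(1/\varepsilon)$ supporting half-planes of the $\varepsilon/2$-neighborhood of $\mathcal K$, with equally spaced normals. This gives a polygon containing $\mathcal K$ within distance ε of it, to which Theorem 12 applies. ■

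## 5 A lower bound

We construct a polygon whose slack matrix has Θ(log n) widely separated scales. We then show that a block can contribute significantly at only O(log log n) of these scales on average.

Let $J\ge2$ be an integer, and put

$$N=81^J=3^{4J},\qquad \theta=N^{-3}.$$

In this section indices run over $0,\dots,N-1$. Write each index s with 4J ternary digits, and let $\nu(s)$ be the number of digits equal to 1. Starting from $x_0=p_0=0$, define

$$x_{s+1}-x_s=\theta^{4J-\nu(s)},\qquad p_{s+1}-p_s=\theta^{\nu(s)}. \tag{8}$$

Let h be a convex piecewise linear function with slope $p_s$ on $[x_s,x_{s+1}]$, and let D be the slack matrix of this chain.

A *triadic interval of depth d* is the set of indices with given first d digits.

**Lemma 14** *The following estimates hold.*

1. *If s and t lie in one triadic interval of depth d, then $D(s,t)\le N^2\theta^d$.*
2. *If s and t lie in equal or adjacent triadic intervals of depth d, then $D(s,t)\le4N^2\theta^{d-1}$.*
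3. *If s lies in the first third and t in the last third of a triadic interval of depth $d\le4J-2$, then $D(s,t)\ge\theta^{d+2}$.*

**Proof.** Suppose that the prefix of a triadic interval of depth d contains ν ones. The sums of the increments (8) over this interval are

$$\xi=\theta^{d-\nu}(1+2\theta)^{4J-d},\qquad \pi=\theta^{\nu}(2+\theta)^{4J-d}.$$

Hence $\theta^d\le\xi\pi\le N^2\theta^d$, and Part 1 follows from (4).

The values of ν for adjacent intervals differ by one. The x-sum of either interval times the p-sum of either is therefore at most $N^2\theta^{d-1}$. Part 2 again follows from (4).

For Part 3, divide the middle third into its own three thirds, and take c in the central one. The two outer ones have depth d+2 and the same sums ξ and π. By (3),

$$D(s,t)\ge(x_c-x_s)(p_t-p_c)\ge\xi\pi\ge\theta^{d+2}.\qquad ■$$

A *window of level j* is a triadic interval of depth 4j. For $j<J$, it splits into 81 *subwindows* of level j+1. Put $K=\theta^{-3}$.

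Let f be a nonnegative function of the index. Its *layers* are the sets $\{s:2^i\le f(s)<2^{i+1}\}$, for integers i. Let W be the window of level $j<J$ containing s. We say that s is *bad for f at level j* if both of the following hold:

- $f(s)>0$ and $f(s)\ge K^{-1}\max_Wf$;
- the layer containing s misses at least one subwindow of W.

We count the bad indices by an entropy increment argument.

**Lemma 15** *For every $f\ge0$, the number of pairs $(s,j)$ such that s is bad for f at level j is at most $CN\log J$, where C is an absolute constant.*

**Proof.** For a layer Λ and a window W, let $\sigma_W=|\Lambda\cap W|/|W|$ be the density of Λ in W. Put

$$\eta=\frac1{J(\log_2K+2)}.$$

In any one window, the bad indices belong to at most $\log_2K+2$ layers. Hence the number of bad pairs whose layer has density less than η in the relevant window is at most $NJ\eta(\log_2K+2)=N$.

To count the other pairs, fix a layer Λ and define

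$$\Phi_j=\sum_{W\text{ of level }j}|W|\,\sigma_W\ln(\sigma_W+\eta).$$

The function $\sigma\ln(\sigma+\eta)$ is convex on $\mathbb R_+$ and vanishes at 0. Thus the contribution of a window does not decrease when it is replaced by its subwindows.

Suppose that $\sigma_W\ge\eta$ and that Λ misses one subwindow of W. By Jensen's inequality on the other 80 subwindows, the contribution increases by at least

$$|\Lambda\cap W|\,\ln\frac{\frac{81}{80}\sigma_W+\eta}{\sigma_W+\eta}\ \ge\ |\Lambda\cap W|\,\ln\frac{161}{160}\ \ge\ \frac{|\Lambda\cap W|}{161}.$$

On the other hand, $\Phi_0\ge|\Lambda|\ln\eta$ and $\Phi_J=|\Lambda|\ln(1+\eta)$. So Λ accounts for at most $161|\Lambda|\ln(1+1/\eta)$ of the remaining bad pairs.

The layers are disjoint, and $1/\eta=O(J^2)$ because $K=N^9$. The lemma follows. ■

For a block $B(s,t)=u(s)^Tv(t)$, we call the first coordinates $f(s)$ of $u(s)$ and $g(t)$ of $v(t)$ its *weights*.

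**Lemma 16** *Let B be a block with weights f and g, and suppose that $B\le D$ entrywise. Let W be a window of level $j<J$, with s in its first third and t in its last third. If s is not bad for f and t is not bad for g at level j, then*

$$B(s,t)\le\frac{643^2}{N}\,D(s,t).$$

**Proof.** We may assume that $f(s)>0$ and $g(t)>0$, since otherwise $B(s,t)=0$. Only rows and columns of positive weight are used below.

Write $u(s')=f(s')(1;\bar u)$ and $v(t')=g(t')(1;\bar v)$, and form the unit vectors

$$\varphi(s')=\bigl(\bar u;\ \sqrt{1-\|\bar u\|^2};\ 0\bigr),\qquad \psi(t')=\bigl(-\bar v;\ 0;\ \sqrt{1-\|\bar v\|^2}\bigr).$$

Then $B(s',t')=\frac12f(s')g(t')\|\varphi(s')-\psi(t')\|^2$. Therefore

$$\delta(s',t')=\left(\frac{f(s)\,g(t)}{f(s')\,g(t')}\,B(s',t')\right)^{1/2}$$

is a fixed multiple of a Euclidean distance. By the triangle inequality, $\sqrt{B(s,t)}=\delta(s,t)$ is at most the sum of δ along any path from s to t that alternates between rows and columns.

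Put $d=4j$, $U=N^2\theta^d$ and $V=4N^2\theta^{d+3}$. By Lemma 14, we have $B\le U$ on $W\times W$, and $B\le V$ on pairs from equal or adjacent subwindows. Let $s^*$ and $t^*$ maximize f and g on W, and put

$$\alpha=f(s)/f(s^*),\qquad \beta=g(t)/g(t^*).$$

*Case 1: $\alpha<1/K$ and $\beta<1/K$.* The path $s,t^*,s^*,t$ gives

$$\delta(s,t)\le\sqrt{\beta U}+\sqrt{\alpha\beta U}+\sqrt{\alpha U}\le3\sqrt{U/K}.$$

*Case 2: exactly one of α and β is at least $1/K$.* By the symmetry between rows and columns, suppose that it is α. Since s is not bad, the subwindow containing t contains a row s′ with $f(s')\ge f(s)/2$. The path $s,t^*,s',t$ gives

$$\delta(s,t)\le\sqrt{\beta U}+\sqrt{2\beta U}+\sqrt{2V}\le3\sqrt{U/K}+\sqrt{2V}.$$

*Case 3: $\alpha\ge1/K$ and $\beta\ge1/K$.* Since neither s nor t is bad, every subwindow contains a row of weight at least $f(s)/2$ and a column of weight at least $g(t)/2$. Through these, s and t are joined by an alternating path of at most 160 steps, each between equal or adjacent subwindows. Each step has $\delta\le2\sqrt V$, so $\delta(s,t)\le320\sqrt V$.

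In every case,

$$\sqrt{B(s,t)}\le3\sqrt{U/K}+320\sqrt V=643\,N\theta^{(d+3)/2}.$$

Since $N^2\theta=1/N$, Part 3 of Lemma 14 gives the result. ■

**Theorem 17** *For every sufficiently large n there is a convex polygon with n edges such that every description of it has $\Omega(\log n/\log\log n)$ second-order cones, whatever their dimensions and the number of auxiliary variables.*

**Proof.** Let $N=81^J$ be the largest power of 81 not exceeding n. Take the points $(x_s,h(x_s))$ for $0\le s<N$. Continue the sequence to the right by $n-N$ further points, with slopes that start at $p_{N-1}$ and increase strictly. The convex hull of all these points is a polygon with n edges. For each $t<N$, the affine function

$$\ell_t(y)=y_2-h(x_t)-p_t(y_1-x_t)$$

is nonnegative on it, and its value at the sth point is $D(s,t)$.

Suppose that the polygon has a description with k cones. By Part 2 of Lemma 2, the matrix D is a sum of k+1 blocks, and each of them is at most D entrywise. Assume first that

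$$2(k+1)\,CN\log J<NJ/3. \tag{9}$$

Apply Lemma 15 to all 2(k+1) weights. Fewer than a third of the NJ pairs $(s,j)$ are bad for some weight. Hence there is a window, of some level $j<J$, in which fewer than a third of the indices are bad for some weight at level j. Its first third contains an index s, and its last third an index t, that are bad for none. Summing Lemma 16 over the blocks gives

$$0<D(s,t)\le(k+1)\frac{643^2}{N}\,D(s,t),$$

so that $k+1\ge N/643^2$.

Whether or not (9) holds, we conclude that

$$k+1\ \ge\ \min\left\{\frac{J}{6C\log J},\ \frac{N}{643^2}\right\}.$$

Since $J=\Theta(\log n)$ and $N>n/81$, the theorem follows. ■
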